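# THE MAXIMAL FLATNESS OF GIBBS EXECUTION LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Running the action probabilities of a Gibbs-tilted path law under the true dynamics loses $O(\lambda^4)$ at cost scale $\lambda$, and a known degenerate example loses $\Theta(\lambda^6)$. We determine how far this cancellation can go. For time-dependent Markov decision processes with $S$ states, horizon $T$, arbitrary finite action sets, and costs in $\{0,\dots,R\}$, the largest finite order of vanishing is $(1+o(1))SRT^2$ as $S,T\to\infty$. The largest finite number of temperatures at which extraction is lossless is $(\tfrac12+o(1))SRT^2$. Exceeding either maximum forces losslessness at every temperature. The upper bound is polynomial even though the distortion of a single action can vanish to order $2^{T-1}$. The matching examples have losses in closed form. Eight states, two actions, and binary costs already give order at least $T(T-2)$. With real costs, the number of lossless temperatures can be superpolynomial. For a fixed kernel and almost every real cost, the loss has order four, has order six, or vanishes identically, and we characterize the kernels in the last case.

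## 1 INTRODUCTION

Gibbs reweighting of trajectories changes both the actions and the environment's response to them. A controller can implement only the first change. Anonymous (2027) showed that the resulting loss in the entropy-regularized objective is $O(\lambda^4)$ when costs are scaled by $\lambda$. That paper also gave a degenerate example of order six. This leaves a structural question: *how closely can a lossy problem imitate a lossless one?*

A three-outcome example shows that six is not the limit. Take one decision, terminal costs $0,1,2$, and two actions with outcome laws $(1,10,5)/16$ and $(5,10,1)/16$. At unit temperature, the optimism of the two actions differs by $2\operatorname{artanh}(\tanh^5(\lambda/4))$. The loss therefore has order ten.

Over a long horizon, it is not evident that any polynomial limit exists. The soft Bellman recursion nests logarithms and exponentials, and each step can square a small quantity. Counting parameters does not give the answer either: we construct models with $O(T)$ parameters whose loss has order $\Theta(T^2)$.

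**Contribution.** For bounded integer costs, we bound the number of real zeros of the execution loss, with multiplicity (Theorem 1). We attain the bound, including its leading constant as $S,T\to\infty$, both by one very flat zero and by many distinct zeros (Theorem 4). We give the leading coefficient at every order (Proposition 2) and show that the polynomial zero bound fails for real costs (Proposition 6). Finally, we prove that a finite order above six requires exceptional costs (Theorem 7).

## 2 Two Recursions and Their Execution Gap

We use the model of Anonymous (2027). There are at most $S$ states at each time $0,\dots,T$ and a fixed initial law. Action sets are finite and nonempty, and may depend on time and state. The kernel is $P_t$, the action prior $\pi_{0,t}$ has full support, and the stage and terminal costs are $\lambda c_t(z,a)$ and $\lambda h(z)$. A policy pays its expected cost plus the KL divergence of its path law from that of the prior.

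The temperature is fixed at one. Unscaled costs at temperature $\varepsilon$ correspond to $\lambda=1/\varepsilon$, with all gaps multiplied by $\varepsilon$. A pair $(t,z)$ is *reachable* if its occupancy $d^0_t(z)$ under the prior is positive.

**Known recursions.** Starting from $V_T=W_T=\lambda h$, define

$$V_t=-\log \mathbb E_{\pi_{0,t}}e^{-\lambda c_t-P_tV_{t+1}},\qquad G_t=-\log P_te^{-W_{t+1}},\qquad W_t=-\log\mathbb E_{\pi_{0,t}}e^{-\lambda c_t-G_t}.$$

The optimal policy is $\pi^C_t\propto\pi_{0,t}e^{-\lambda c_t-P_tV_{t+1}}$. The extracted policy is $\pi^F_t\propto\pi_{0,t}e^{-\lambda c_t-G_t}$, and $d^E_t$ is its occupancy under $P$. The *execution loss* $g(\lambda)$ is the excess objective of $\pi^F$ over $\pi^C$. The *relaxation gap* is $g_{\rm relax}=\mathbb E(V_0-W_0)\ge0$.

**Known identities.** Put $\Gamma_t=P_tW_{t+1}-G_t$, $\Delta_t=V_t-W_t$, and

$$D_t=\Gamma_t+P_t\Delta_{t+1}=P_tV_{t+1}-G_t. \tag{1}$$

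Theorems 2 and 5 and Corollary 3 of Anonymous (2027) state that

$$\Delta_t=-\log\mathbb E_{\pi^F_t}e^{-D_t}, \tag{2}$$

$$g=\sum_{t,z}d^E_t(z)\big[\mathbb E_{\pi^F_t}D_t-\Delta_t\big]=\sum_{t,z}d^E_t(z)\int_0^1(1-u)\operatorname{Var}_{\pi_{t,u}}(D_t)\,du, \tag{3}$$

where $\pi_{t,u}\propto\pi^F_te^{-uD_t}$. Theorem 6 there gives $g_{\rm relax}=O(\lambda^2)$ and $g=O(\lambda^4)$.

All these quantities are analytic in $\lambda\in\mathbb R$. At reachable states, the occupancies and policies in (3) are positive and continuous. Hence, for a fixed model and on each compact $\lambda$-interval,

$$g(\lambda)\asymp\sum_{(t,z)\text{ reachable}}\ \sum_{a,b}\big(D_t(z,a)-D_t(z,b)\big)^2. \tag{4}$$

**The extremal quantities.** The *order* of a model is the multiplicity of the zero of $g$ at $\lambda=0$. A positive zero of $g$ corresponds to a *lossless temperature*. For an integer $R\ge1$, let $\mathcal M(S,T,R)$ be the class of models in which all $c_t$ and $h$ take values in $\{0,\dots,R\}$. Among its members with $g\not\equiv0$, let $\mathsf{Ord}(S,T,R)$ be the largest order and $\mathsf{Zer}(S,T,R)$ the largest number of positive zeros.

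## 3 Polynomially Many Cancellations Force Losslessness

**Theorem 1 (Zero bound).** *For a model in $\mathcal M(S,T,R)$, either $g\equiv0$ or the number of real zeros of $g$, counted with multiplicity, is at most*

$$H=SR(T-1)(T+2)+4RT+2 .$$

*In particular, $\mathsf{Ord}\le H$ and $\mathsf{Zer}\le H/2-2$, whatever the number of actions.*

**Why the bound is polynomial.** Consider a latest state at which extraction is not identically lossless. At later states, $V$ is a linear combination of logarithms of polynomials in $e^{-\lambda}$. Losslessness also forces each new singularity contributed by one action to be shared by all actions at that state. It is therefore enough to count one polynomial per state and time. The proof is in Appendix A.1.

A related linearization gives the leading term at any order. Propagate the optimism under the prior:

$$\bar\Delta_T=0,\qquad \bar D_t=\Gamma_t+P_t\bar\Delta_{t+1},\qquad\bar\Delta_t=\mathbb E_{\pi_{0,t}}\bar D_t .$$

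**Proposition 2 (Leading term at every order).** *For any real costs, let $k$ be the least order of vanishing at $\lambda=0$ of $\bar D_t(z,a)-\bar D_t(z,b)$, over reachable $(t,z)$ and actions $a,b$. If $k=\infty$, then $g\equiv0$. Otherwise, with $[\lambda^k]$ denoting a Taylor coefficient,*

$$g(\lambda)=\frac{\lambda^{2k}}2\sum_{t,z}d^0_t(z)\operatorname{Var}_{\pi_{0,t}}\!\big([\lambda^k]\bar D_t(z,A)\big)+O(\lambda^{2k+1}),$$

*and the sum is positive. For models in $\mathcal M(S,T,R)$ with rational probabilities, one can decide whether $g\equiv0$, and otherwise compute this leading term, in time polynomial in $R$ and the input length.*

Theorem 1 concerns the total loss. No polynomial bound holds for an individual decision.

**Proposition 3 (An exponentially flat decision).** *There is a time-homogeneous model with two states, at most two actions, a uniform prior, no stage costs, and terminal costs $0,1$ such that, for every fixed $T\ge2$, an initial action $a$ satisfies*

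$$\pi^C_0(a)-\pi^F_0(a)\sim 2(\lambda/8)^{2^{T-1}}\qquad(\lambda\to0).$$

## 4 The Zero Bound Is Asymptotically Attained

**Theorem 4 (Extremal models).**

*(a) Let $S\ge25$, $T\ge4$, $R\ge1$, and*

$$H_-=R\,(S-3\sqrt S-4)\,(T-T/\sqrt S-2)^2 .$$

*Some model in $\mathcal M(S,T,R)$ has finite order $\omega\ge H_-$, has $g_{\rm relax}=\Theta(\lambda^2)$, and satisfies*

$$0<g(\lambda)\le(\lambda/2)^{\omega}\quad(0<\lambda\le1),\qquad \lim_{\lambda\to\infty}\frac{g(\lambda)}{\lambda}\ge\frac1{4ST}. \tag{5}$$

*Another has $g\not\equiv0$ and at least $H_-/2-1$ positive zeros.*

*(b) For $S\ge8$ and $T\ge3$, some model in $\mathcal M(S,T,1)$ with at most two actions per state has finite order at least $\lfloor (S-6)/2\rfloor\,T(T-2)$.*

*(c) For $T\ge3$ and $S\ge3T$, every set of fewer than $\lfloor (S-3T+3)/2\rfloor(T-1)(T-2)$ positive numbers is exactly the set of positive zeros of $g$ for some model in $\mathcal M(S,T,1)$.*

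*(d) For $S\ge R+1$, $\mathsf{Ord}(S,1,R)=4R+2$.*

Part (d) with $R=1$ recovers the known sixth order. Theorem 1 and part (a) give the main conclusion.

**Corollary 5 (Sharp thresholds).** *For $S\ge25$ and $T\ge4$, uniformly in $R\ge1$,*

$$\mathsf{Ord}(S,T,R)=\big(1+O(S^{-1/2}+T^{-1})\big)SRT^2,\qquad \mathsf{Zer}(S,T,R)=\big(\tfrac12+O(S^{-1/2}+T^{-1})\big)SRT^2 .$$

**Why the horizon enters twice.** The two initial actions have the same distribution of total cost under the prior, so extraction treats them equally. Each leads to a random *menu* of continuations. Under the first action, the controller chooses from half of the menus and nature chooses from the rest. The second action exchanges these roles.

The continuations are built from two cost laws whose transforms agree to order $m$. The advantages of controlling the two halves agree to order $N$ in that small discrepancy. These orders multiply, and both can grow with the horizon. With $M$ menus, the loss is exactly

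$$g(\lambda)=\log\cosh\!\Big[\frac1M\operatorname{artanh}\Big(\tanh^{N}\!\big(\tfrac12\operatorname{artanh}(\tanh^m\tfrac\lambda2)\big)\Big)\Big]. \tag{6}$$

By (5), for unscaled costs this model loses at most $2^{-H_-}$ at every temperature $\varepsilon\ge1$. Its loss nevertheless tends to at least $1/(4ST)$ as $\varepsilon\to0$. Part (c) gives a related limitation on testing. For binary costs, with $T\to\infty$ and $S/T\to\infty$, a fixed list of temperatures must have $(\tfrac12-o(1))ST^2$ entries before zero loss on the list implies zero loss everywhere.

The cost restriction in Theorem 1 cannot be replaced by a bound on the number of actions.

**Proposition 6 (Real costs).** *There is $c>0$ such that, for infinitely many $n$, some model with nonnegative real costs, $O(n^2)$ states, horizon $O(n)$, and at most $n$ actions per state has $g\not\equiv0$ and at least $n^{c\log n}$ positive zeros.*

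Appendix B contains these constructions.

## 5 Generic Costs: Fourth Order, Sixth Order, or No Loss

Call a transition row *random* if it is not a point mass. A kernel has a *fixed next lottery* if, from every reachable $(t,z)$, all action sequences meet their first random row at the same time and these rows are equal, or else no action sequence meets a random row. Deterministic kernels and action-independent kernels are special cases.

**Theorem 7 (Generic trichotomy).** *Fix the kernel, prior, horizon, and initial law. If the kernel has a fixed next lottery, then $g\equiv0$ for all real stage and terminal costs. Otherwise there is $k\in\{4,6\}$ such that the order equals $k$ for all cost vectors outside the zero set of a nonzero polynomial. Both values of $k$ occur.*

Thus the kernel alone can force the sixth-order degeneracy, but no higher finite order. The proof is in Appendix C.

## 6 Related Work, Limitations, and Conclusion

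**Earlier results.** Losslessness under deterministic dynamics is standard (Levine, 2018). Anonymous (2027) proved (2)–(3), the fourth-order expansion, the sixth-order example, and losslessness for action-independent kernels. Fourth-order losses also arise in model predictive control (Messerer et al., 2024; Homburger et al., 2025).

The classical analogue of Theorem 1 is that finitely many levels of sensitive discount optimality imply Blackwell optimality (Veinott, 1969; see Allamigeon et al., 2026, for recent thresholds). There, each stationary policy's value is rational in the discount factor. Marthe et al. (2025) bound entropic-risk breakpoints by counting zeros of exponential sums for each pair of deterministic policies. The soft value $V$ is in general neither rational nor the logarithm of an exponential sum, so those counts do not apply directly.

**Borrowed tools.** Counting multiplicity through a logarithmic derivative is the usual route to the polynomial abc theorem of Stothers (1981). Lemma 8 uses the classical rational approximants to the square root, in the form used by Newman (1964), and the Hermite–Biehler root argument. Lemma 9 extends the familiar moment matching of even and odd binomial laws. Proposition 3 realizes Gauss's arithmetic–geometric mean iteration. Proposition 6 combines a parametric shortest-path bound with the standard device of letting one term dominate a signed sum. What is added here is the pole count at lossless states, the menu construction that matches it, and the generic classification.

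**Limitations.** The extremal models have time-dependent kernels and finely tuned probabilities, and are not claimed to be typical. Attaining the leading constant uses up to $\max\{2R+2,\sqrt S+1\}$ actions and requires both $S$ and $T$ to grow. For real costs, Proposition 6 concerns distinct zeros. We do not determine whether the order at zero can then be superpolynomial in the size of the transition table.

**Conclusion.** With costs in $\{0,\dots,R\}$, the fourth- and sixth-order cases begin a hierarchy that ends at order $(1+o(1))SRT^2$. A model that is flatter than this is lossless at every temperature.

## A Proofs for Section 3

Throughout the appendices, $x=e^{-\lambda}$.

### A.1 Proof of Theorem 1

**Step 1: polynomials.** Put $f_{t,z}=e^{-W_t(z)}$ and $f_{t,z,a}=e^{-G_t(z,a)}$. Then

$$f_{T,z}=x^{h(z)},\qquad f_{t,z,a}=\sum_{z'}P_t(z'\mid z,a)f_{t+1,z'},\qquad f_{t,z}=\sum_a\pi_{0,t}(a\mid z)\,x^{c_t(z,a)}f_{t,z,a}. \tag{7}$$

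These polynomials have nonnegative coefficients and equal one at $x=1$, so they have no positive roots. Also $\deg f_{t,z}\le R(T-t+1)$ and $\deg f_{t,z,a}\le R(T-t)$. Let $X_t$ be the set of nonzero complex roots of the state polynomials $f_{j,z}$ with $t\le j<T$.

**Step 2: the last lossy state.** Suppose $g\not\equiv0$. By (4), some difference

$$\Psi=D_{t_*}(z_*,a_*)-D_{t_*}(z_*,b_*)$$

at a reachable state is not identically zero. Choose $t_*$ maximal. At a reachable $(t,z)$ with $t_*<t<T$, the function $D_t(z,\cdot)$ is constant in the action for all $\lambda$. By (2), it equals $\Delta_t(z)$. Thus (1) gives, for every action $a$,

$$V_t(z)=P_tV_{t+1}(z,a)+\log f_{t,z,a}-\log f_{t,z}. \tag{8}$$

**Step 3: only state polynomials contribute poles.** We claim that at every reachable $(t,z)$ with $t>t_*$ there are constants $\alpha_r$ such that

$$\frac{dV_t(z)}{dx}=\sum_{r\in X_t\cup\{0\}}\frac{\alpha_r}{x-r}. \tag{9}$$

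This holds at time $T$, since $V_T=-h\log x$. Suppose it holds at time $t+1$. Successors of reachable states are reachable, so (8) shows that $dV_t(z)/dx$ is a sum of simple fractions.

Fix $r\notin X_t\cup\{0\}$. Neither the first nor the third term on the right of (8) contributes a pole at $r$. The residue at $r$ therefore equals the multiplicity of $r$ as a root of $f_{t,z,a}$, and this holds for every $a$. If the residue were nonzero, $r$ would be a root of every $f_{t,z,a}$. By (7), it would be a root of $f_{t,z}$, contrary to $r\notin X_t$. This proves (9).

**Step 4: counting.** By (1),

$$\Psi=P_{t_*}V_{t_*+1}(z_*,a_*)-P_{t_*}V_{t_*+1}(z_*,b_*)+\log f_{t_*,z_*,a_*}-\log f_{t_*,z_*,b_*}.$$

Hence $d\Psi/dx$ is a sum of simple fractions, with a possible pole at zero and at most

$$n=SR\sum_{t=1}^{T-1}(T-t+1)+2RT=\tfrac12SR(T-1)(T+2)+2RT$$

other poles. Over the common denominator, its numerator has degree at most $n$. The numerator is nonzero, because $\Psi$ vanishes at $x=1$ but not identically.

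Rolle's theorem shows that $\Psi$ has at most $n+1$ zeros in $x>0$, with multiplicity. By (4), the multiplicity of any zero of $g$ is at most twice that of $\Psi$ at the same point. The total is at most $2n+2=H$.

Finally, the origin has multiplicity at least four. Every other zero has multiplicity at least two, since $g\ge0$. This gives $\mathsf{Zer}\le H/2-2$. □

### A.2 Proof of Proposition 2

If $k=\infty$, then $\bar D$ is action-constant at reachable states for all $\lambda$, by analyticity. Backward induction using (2) gives $D=\bar D$ there. Hence $g\equiv0$.

Let $k$ be finite. Since $\bar D=0$ at $\lambda=0$, we have $k\ge1$. Suppose $\Delta_{t+1}=\bar\Delta_{t+1}+O(\lambda^{k+1})$ at reachable states. Then $D_t=\bar D_t+O(\lambda^{k+1})$, so the range of $D_t(z,\cdot)$ is $O(\lambda^k)$. Since $\pi^F=\pi_0+O(\lambda)$, equation (2) gives

$$\Delta_t=\mathbb E_{\pi^F_t}D_t+O(\lambda^{2k})=\mathbb E_{\pi_{0,t}}D_t+O(\lambda^{k+1})=\bar\Delta_t+O(\lambda^{k+1}).$$

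This closes the induction. In (3), $d^E_t=d^0_t+O(\lambda)$ and $\pi_{t,u}=\pi_{0,t}+O(\lambda)$, uniformly in $u\in[0,1]$. Substitution gives the stated expansion. Its coefficient is positive by the definition of $k$.

For the algorithm, note that $\Gamma_t(z,a)=\log f_{t,z,a}-\sum_{z'}P_t(z'\mid z,a)\log f_{t+1,z'}$. Each $d\bar D_t/dx$ is thus a rational linear combination of the functions $f'/f$, with $f$ ranging over the polynomials in (7). The recursions are linear, and each coefficient is a sum of products in which every input probability occurs at most once. All coefficients therefore have polynomial bit length.

The product of the polynomials in (7) is a common denominator of polynomial degree and bit length. Exact polynomial arithmetic then decides whether each derivative difference vanishes, and otherwise finds its leading term at $x=1$. Since $\bar D_t=0$ at $x=1$, this determines $k$ and the required variances. □

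### A.3 Proof of Proposition 3

Use states $0,1$, terminal cost $h(z)=z$, and initial state $0$. At state $0$, the controller picks the next state, under a uniform prior. At state $1$, the only action leads to each state with probability $1/2$.

For $t<T$ we have $W_t(0)=W_t(1)$. Thus $\pi^F_0$ is uniform when $T\ge2$. The difference $\delta_t=V_t(1)-V_t(0)$ satisfies

$$\delta_T=\lambda,\qquad\delta_t=\log\cosh(\delta_{t+1}/2)\sim\delta_{t+1}^2/8 .$$

Hence $\delta_1\sim8(\lambda/8)^{2^{T-1}}$. For the action leading to state $0$, the distortion is $\pi^C_0-\tfrac12=\tfrac12\tanh(\delta_1/2)\sim\delta_1/4$. □

## B Proofs for Section 4

Write

$$\varphi(\theta,s)=\log(1-\theta+\theta e^s)-\theta s$$

for the centered cumulant generating function of a Bernoulli variable.

### B.1 Three building blocks

**Lemma 8 (Balanced Bernoulli families).** *Let $\nu\ge1$ and $N=2\nu+1$. Let $\sigma_1=\sigma_2=0$, and let $\sigma_3,\dots,\sigma_N$ be real. There are $\theta^A_1,\dots,\theta^A_\nu,\theta^B_1,\dots,\theta^B_\nu\in(0,1)$ such that, for all real $s$,*

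$$\sum_{j=1}^\nu\big[\varphi(\theta^A_j,s)-\varphi(\theta^B_j,s)\big]=\Phi(s):=2\operatorname{artanh}\prod_{i=1}^N\tanh\frac{\sigma_i-s}{4}. \tag{10}$$

*Proof.* Put $b_i=e^{\sigma_i/2}$ and write $\prod_i(b_i+y)=A(y^2)+yB(y^2)$. Both $A$ and $B$ have degree $\nu$ and positive coefficients.

At $y=\mathrm i\tau$, the argument of the product is $\sum_i\arctan(\tau/b_i)$. As $\tau$ runs over $(0,\infty)$, this increases from $0$ to $N\pi/2$, and so passes through $j\pi/2$ for $j=1,\dots,2\nu$. Odd $j$ give roots $-\tau^2$ of $A$, and even $j$ give roots of $B$. All roots are therefore negative, and

$$\frac{A(u)}{A(1)}=\prod_j(1-\theta^A_j+\theta^A_ju),\qquad \frac{B(u)}{B(1)}=\prod_j(1-\theta^B_j+\theta^B_ju)$$

for parameters in $(0,1)$.

Now set $y=e^{s/2}$. Since $A(y^2)\pm yB(y^2)=\prod_i(b_i\pm y)$,

$$\log\frac{A(e^s)}{e^{s/2}B(e^s)}=2\operatorname{artanh}\prod_i\frac{b_i-y}{b_i+y}=\Phi(s).$$

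The two sides of (10) thus differ by an affine function of $s$. Both are $O(s^2)$, because $\varphi$ is centered and $\sigma_1=\sigma_2=0$. They are equal. □

A *block* is a $d$-step system with deterministic transitions, stage costs, an action prior, two entry states $\pm$, and a common exit. Its *width* is its largest number of states at one time. Let $E_\pm(\lambda)$ be the prior expectation of $e^{-\lambda\cdot\text{cost}}$ from each entry, and put $s(\lambda)=\log(E_+/E_-)$.

**Lemma 9 (A block of width two).** *Let $m=Rd$, and let $\rho_1,\dots,\rho_m\in(0,1]$ with $\rho_m=1$. There is a $d$-step block of width two, with costs in $\{0,\dots,R\}$, for which*

$$s(\lambda)=2\operatorname{artanh}\prod_{l=1}^m\frac{\rho_l-x}{1+x}. \tag{11}$$

*It uses at most $2R+2$ actions per state, and at most two if $R=1$ and all $\rho_l=1$.*

*Proof.* Put $\beta(x)=((1+x)/2)^R$ and $y_j(x)=\prod_{l=(j-1)R+1}^{jR}\frac{\rho_l-x}{2}$. Each coefficient of $y_j$ is at most the corresponding coefficient of $\beta$ in absolute value.

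The state is a sign $\eta$. At step $j<d$, an action pays a cost $c\in\{0,\dots,R\}$ and either keeps or flips the sign. Its prior probability is the coefficient of $x^c$ in $(\beta+y_j)/2$ for keeping, and in $(\beta-y_j)/2$ for flipping. At step $d$, an action pays $c$ and exits. Its prior probability is the coefficient of $x^c$ in $\beta+\eta y_d$. These are probability distributions because $\beta(1)=1$ and $y_d(1)=0$. Delete the actions of probability zero.

The identity

$$\tfrac12(\beta+y)(U+\eta Y)+\tfrac12(\beta-y)(U-\eta Y)=\beta U+\eta\,yY$$

gives $E_\pm=\beta^d\pm\prod_jy_j$ by backward induction. This proves (11). If $R=1$ and all $\rho_l=1$, the intermediate polynomials are $1/2$ and $x/2$, and the final ones are $1$ and $x$. This gives the last claim. □

**Lemma 10 (Exchanging the chooser).** *Take a $d$-step block of width $w$, and integers $T\ge d+2$ and $p\ge1$. Set*

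$$K=\Big\lfloor\frac{T-2}d\Big\rfloor,\qquad \nu=p\sum_{j=0}^{T-2}\Big\lfloor\frac jd\Big\rfloor .$$

*For any $\Phi$ as in Lemma 8 with this $\nu$, there is a model of horizon $T$, with at most $(w+1)K+3+2p$ states per time, such that*

$$g(\lambda)=\log\cosh\frac{\Phi(s(\lambda))}{2M} \tag{12}$$

*for an integer $2\le M\le2pT$. Outside copies of the block, all costs are zero and each state has at most $K+1$ actions.*

*Proof.* We index layers by the remaining time $r=T-t$.

**Continuations.** For $1\le k\le K$ and $0\le i\le k$, continuation $(k,i)$ starts at $r=kd$ and runs $k$ consecutive blocks. The first $i$ are entered at $+$ and the others at $-$. The continuations share states. A state records the current block state and the number of later blocks to be entered at $+$, which lies in $\{0,\dots,K-1\}$. This requires at most $wK$ states per layer.

For $k\ge1$ and $kd<r<(k+1)d$, add $k+1$ states that wait, at no cost, for the start of continuations $(k,0),\dots,(k,k)$. This requires at most $K+1$ further states per layer. All these transitions are deterministic. At the start of continuation $(k,i)$, and while waiting for it, we therefore have

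$$V=W=-\log(E_+^iE_-^{k-i}).$$

**Menus.** In each layer $r\le T-1$ with $k=\lfloor(r-1)/d\rfloor\ge1$, add $p$ menus of type $A$ and $p$ of type $B$. Let $M$ be the total number of menus. Assign each menu $k$ parameters from its family in Lemma 8. By the definition of $\nu$, we can use each parameter exactly once.

Consider a menu with parameters $\theta_1,\dots,\theta_k$. Its actions are $i=0,\dots,k$, and its prior is the law of a sum $I$ of independent Bernoulli($\theta_j$) variables. Action $i$ leads deterministically to continuation $(k,i)$, through waiting states if $r-1>kd$. At the menu,

$$e^{-V}=e^{-W}=\mathbb E\,E_+^IE_-^{k-I}=\prod_j\big(\theta_jE_++(1-\theta_j)E_-\big). \tag{13}$$

Suppose instead that nature draws $I$ and sends the system to the same successor. The mean of $e^{-W}$ at that successor is still (13). The mean of $V$ there is $-\sum_j[\theta_j\log E_++(1-\theta_j)\log E_-]$, which exceeds the menu's value by

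$$\sum_j\varphi(\theta_j,s(\lambda)). \tag{14}$$

**The initial decision.** The initial state has two actions and a uniform prior. After either action, nature selects a menu uniformly. Under action 1, the destination is the menu itself if it has type $A$, and its successor for a randomly drawn $I$ if it has type $B$. Under action 2, the types are exchanged.

Each action thus specifies a distribution over destinations $(t,z)$ with $1\le t\le T-1$. Implement it with one relay state per layer, having a single action of zero cost. From the initial state or a relay, the system moves to each destination in the next layer with its conditional probability, given that no earlier destination was selected. Otherwise it moves to the next relay. The two actions require two relays per layer, which gives the stated state count.

**The loss.** Relays have one action, and $D=0$ at menus, waiting states, and block states. Only the initial state contributes to (3). By (13), $G_0$ is the same for both actions, so $\pi^F_0$ is uniform. By (1), (14), and (10),

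$$D_0(2)-D_0(1)=\frac1M\sum_{j=1}^\nu\big[\varphi(\theta^A_j,s)-\varphi(\theta^B_j,s)\big]=\frac{\Phi(s)}M .$$

For two equiprobable actions, $\mathbb ED+\log\mathbb Ee^{-D}=\log\cosh\frac{D(2)-D(1)}2$. This proves (12). □

### B.2 Proof of Theorem 4

For parts (a)–(c), we use Lemma 10 with the block of Lemma 9 and with $p=\lfloor(S-3K-3)/2\rfloor$. The model then lies in $\mathcal M(S,T,R)$, and $M\le ST$. Recall that $m=Rd$ and $N=2\nu+1$.

Taking every $\rho_l=1$ and every $\sigma_i=0$ gives (6), because $(1-x)/(1+x)=\tanh(\lambda/2)$. In that case

$$g(\lambda)\sim\frac{(\lambda/2)^{2mN}}{2M^24^N}\qquad(\lambda\to0),$$

so the order is exactly $\omega=2mN>4m\nu$.

**Part (a), flatness.** Choose $d=\lceil T/\sqrt S\rceil$. Then $d\le T-2$, $K\le\sqrt S$, and $2p\ge S-3\sqrt S-4>0$. Since $d\lfloor j/d\rfloor\ge j-d+1$,

$$4m\nu\ge4Rp\sum_{j=d}^{T-2}(j-d+1)=2pR(T-d)(T-d-1)\ge H_- . \tag{15}$$

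For $0<\lambda\le1$, we have $0<\tanh(s/4)\le\tanh(s/2)=\tanh^m(\lambda/2)\le(\lambda/2)^m$. Apply $\operatorname{artanh}v\le2v$ on $[0,\tfrac12]$, then $\log\cosh v\le v^2/2$, and finally $M\ge2$. This gives the first assertion in (5).

For each fixed $j$, $\operatorname{artanh}(\tanh^jv)=v+O(1)$ as $v\to\infty$. Hence (6) gives $g(\lambda)=\lambda/(4M)+O(1)$, which proves the second assertion.

To obtain the claim about $g_{\rm relax}$, replace every last-step transition by a fair coin with terminal costs $0$ and $1$. This adds one common constant to all $V_t$ with $t<T$, and another to all such $W_t$. No policy changes, and neither does $g$. The relaxation gap increases by $\log\cosh(\lambda/2)$, so it is $\Theta(\lambda^2)$.

**Part (a), distinct zeros.** Keep the same $d$ and $p$, but take distinct $\rho_l$. By (11), $s$ has $m$ simple zeros: one at the origin and $m-1$ positive ones. Choose disjoint neighborhoods of these zeros, with those of the positive zeros inside $(0,\infty)$, on each of which $s$ is a diffeomorphism onto a neighborhood of $0$.

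Choose $\sigma_3,\dots,\sigma_N$ distinct, nonzero, sufficiently small, and of the sign that $s$ has just to the right of the origin. Each equation $s(\lambda)=\sigma_i$ then has at least $m$ positive solutions. By (10) and (12), $g$ has at least

$$(N-2)m+(m-1)=2m\nu-1\ge H_-/2-1$$

positive zeros. It is not identically zero, because $s$ is nonconstant and $\Phi$ has finitely many zeros.

**Part (b).** Take $R=1$, $d=\lfloor T/2\rfloor$, all $\rho_l=1$, and all $\sigma_i=0$. Then $K=1$, $p=\lfloor(S-6)/2\rfloor$, and $\nu=p(T-1-d)$. Every state has at most two actions. The order exceeds $4pd(T-1-d)\ge pT(T-2)$.

**Part (c).** Take $R=d=1$, so that $s(\lambda)=\lambda$. Then $K=T-2$, $p=\lfloor(S-3T+3)/2\rfloor$, and $2\nu=p(T-1)(T-2)$. The zeros of $g$ are exactly the $\sigma_i$. Use the prescribed numbers for the $2\nu-1$ free parameters, and set any remaining ones to zero.

**Part (d).** Theorem 1 gives the upper bound. For the lower bound, take $\nu=R$ and all $\sigma_i=0$ in Lemma 8. Use terminal states $0,\dots,R$ with $h(z)=z$. Let the two transition rows be the laws of the sums of the two independent Bernoulli families. Then $D_0(1)-D_0(2)=\Phi(-\lambda)$, which has order $2R+1$. By (4), $g$ has order $4R+2$. The case $R=2$ is the example in the introduction. □

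### B.3 Proof of Proposition 6

We use the following theorem (Carstensen, 1983; Mulmuley and Shah, 2001). There is $c_0>0$ such that, for infinitely many $n$, some directed acyclic graph on $n$ vertices, with edge lengths $a_e+\mu b_e$, has a shortest source–sink distance with $L\ge n^{c_0\log n}$ linear pieces as a function of $\mu$.

Delete the vertices on no source–sink path. Subdivide edges, giving the added pieces length zero, so that the graph has at most $n$ layers and $O(n^2)$ vertices per layer. All source–sink paths now have the same number of edges. We may therefore add a common constant to make every $b_e$ nonnegative.

After translating $\mu$, choose $0<\mu_1<\dots<\mu_L$ in the interiors of the pieces. Shortest paths at different $\mu_j$ have different slopes, so they are distinct. A small generic perturbation of the $a_e$ selects a unique shortest path $\gamma_j$ at each $\mu_j$ from among the former minimizers.

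Give the edges independent uniform signs, and let $\operatorname{sgn}\gamma$ be the product of signs along a path. Distinct paths have opposite signs with probability $1/2$. Some assignment therefore gives at least $(L-1)/2$ sign changes along $\gamma_1,\dots,\gamma_L$. Fix it, write $a(\gamma)$ and $b(\gamma)$ for path sums, and put

$$Y(\lambda)=\sum_\gamma\operatorname{sgn}(\gamma)\,e^{-\kappa a(\gamma)-\lambda b(\gamma)} .$$

For large $\kappa$, the term of $\gamma_j$ dominates at $\lambda=\kappa\mu_j$, for every $j$. Thus $Y\not\equiv0$, and $Y$ has at least $(L-1)/2$ positive zeros.

Form a block whose state is a vertex together with a running sign, initialized by the entry. An action follows an outgoing edge $e$, pays $b_e$, and multiplies the running sign by the sign of $e$. The prior is the path law proportional to $e^{-\kappa a(\gamma)}$, which is Markov because its weight factors over edges. At the sink, one more step pays $0$ if the sign is positive and $1$ otherwise. Then

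$$E_+-E_-=\frac{(1-e^{-\lambda})\,Y(\lambda)}{\sum_\gamma e^{-\kappa a(\gamma)}} .$$

Apply Lemma 10 with $T=d+2$, $p=1$, and all $\sigma_i=0$. By (12), $g(\lambda)=0$ exactly when $E_+=E_-$. The positive zeros of $g$ are therefore those of $Y$, and the model has the stated size. □

## C Proof of Theorem 7

**Step 1: labels.** Label reachable states backward in time, starting from $L_T(z)=\varnothing$. If the row $P_t(\cdot\mid z,a)$ is random, set $L_t(z,a)=(t,P_t(\cdot\mid z,a))$. If it is the point mass at $z'$, set $L_t(z,a)=L_{t+1}(z')$. When all actions at $(t,z)$ have the same label, call it $L_t(z)$. The kernel has a fixed next lottery exactly when this procedure never fails.

Suppose the procedure succeeds at all times after $t$. We claim that

$$D_t(z,a)=\begin{cases}0,&L_t(z,a)=\varnothing,\\ \mathbb E_qV_{j+1}+\log\mathbb E_qe^{-W_{j+1}},&L_t(z,a)=(j,q).\end{cases} \tag{16}$$

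For a random row, this is (1). For a point mass at $z'$, equation (1) gives $D_t(z,a)=\Delta_{t+1}(z')$. This is zero if $t+1=T$. Otherwise, by backward induction and (2), it equals the common value of $D_{t+1}(z',\cdot)$. This proves (16). If the procedure never fails, $D$ is action-constant at every reachable state, and $g\equiv0$.

**Step 2: a witness cost.** Otherwise, take a latest state $(t,z)$ at which the procedure fails. It has actions $a,b$ with different labels. Order them so that $a$ has label $(j,q)$ and $b$ has label $\varnothing$ or $(j',q')$ with $j'\ge j$.

Choose $i\in\operatorname{supp}q$. If $j'=j$, also require $q'(i)\ne q(i)$. This is possible because a probability vector that agrees with $q$ on its support equals $q$. Charge one unit for being in state $i$ at time $j+1$, regardless of the action, and set all other costs to zero. Then $V_{j+1}=W_{j+1}=\lambda\mathbf 1_{\{i\}}$, and all later values vanish. By (16),

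$$D_t(z,a)-D_t(z,b)=\varphi(\theta,-\lambda)-\varphi(\theta',-\lambda).$$

Here $\theta=q(i)\in(0,1)$, while $\theta'=q'(i)$ if $j'=j$ and $\theta'=0$ otherwise. In both cases $\theta'\ne\theta$. Now

$$\varphi(\theta,s)=\tfrac12\theta(1-\theta)s^2+\tfrac16\theta(1-\theta)(1-2\theta)s^3+O(s^4).$$

Since $\theta(1-\theta)>0$, agreement of both coefficients would force $\theta'=\theta$. The difference therefore has order at most three. By (4), this cost gives $g$ an order of at most six.

**Step 3: genericity.** The loss is jointly analytic in the costs. Its coefficient of $\lambda^k$ is therefore a homogeneous polynomial $Q_k$ of degree $k$ in the cost vector. Let $k$ be least with $Q_k\not\equiv0$. Then $k\ge4$ because $g=O(\lambda^4)$, and $k\le6$ by Step 2. Also $k$ is even, since $g\ge0$ for both signs of $\lambda$. The order equals $k$ whenever $Q_k\ne0$.

Finally, take one decision, two terminal states, and two Bernoulli rows with parameters $\theta,\theta'$, as in the examples of Anonymous (2027). For any costs, the difference of the two values of $D_0$ is $\varphi(\theta,s)-\varphi(\theta',s)$, with $s=-\lambda(h(1)-h(0))$. The pair $(1/4,1/2)$ gives $k=4$, and the pair $(1/4,3/4)$ gives $k=6$. □
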